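# Pooled Classical Shadows for Federated Unlearning of Quantum Data

Claude

*Autonomous unpublished manuscript*

**Abstract**—A federation that trains a quantum neural network (QNN) cannot revisit its training states when it is asked to forget some of them. Ding, Huang, and Xing therefore store random Pauli snapshots of each state on the $m$ qubits of the light cone. They prove that $O(4^m/\varepsilon^2)$ snapshots per state suffice, times a logarithm that grows with the dataset. We improve this theorem in two ways without changing the measurements. First, we lower the base from $4$ to $13/4$ for the same estimator, and we show that no estimator on this record reaches base $3$. Second, we propose Pooled Shadow Estimation (POSE), whose record shrinks as the request size $N$ grows. Let $V_m\le(13/4)^m$ be the minimax second moment of one snapshot. For the square loss, at constant confidence and with a bounded number of parameters, the optimal record has $\Theta\bigl(1+V_m/(\varepsilon\sqrt N)+V_m/(\varepsilon^2N)\bigr)$ snapshots per state. We also prove matching bounds for every polynomial loss and for the class of smooth losses.

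**Index Terms**—Quantum federated learning, machine unlearning, classical shadows, sample complexity, U-statistics.

## I. Introduction

In quantum federated learning, nodes that hold quantum states train a shared circuit by exchanging classical gradients. Training consumes the states, so a later deletion request must be served from classical data collected beforehand. The SHADE protocol of Ding, Huang, and Xing [1] collects a classical shadow [2] of each state and uses it to compute a Newton correction. Its main cost is the number $S$ of snapshots per state. For a dataset $\mathcal D$, $P$ parameters, and a light cone of $m$ qubits, Theorem 1 of [1] shows that

$$S=O\Bigl(\frac{4^m}{\varepsilon^2}\log\frac{|\mathcal D|(P+1)^2}{\delta}\Bigr)\tag{1}$$

snapshots give every output and its first two derivatives to accuracy $\varepsilon$, with probability $1-\delta$.

The factor $4^m$ comes from the variance bound of Huang, Kueng, and Preskill [2], which Basheer et al. [3] had already applied to light cones. Smaller factors are known for special observables or other measurements. A Pauli string costs $3^m$ [2], and so does any bounded observable spanned by strings of $I,X,Z$ under real local shadows [4]. Entangling Clifford measurements cost $O(2^m)$ [2]. The post-processing of a fixed record can also be optimized for each observable [5], [6]. We know of no published improvement on $4^m$ for general observables and Pauli snapshots. These results also treat one state at a time.

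Unlearning needs only sums over states. The analysis in [1] makes every summand accurate and adds the errors. If each summand is instead estimated without bias, the errors cancel, even when the record of a single state is too short to say anything useful about that state. The difficulty is that the loss is nonlinear in the state. We show that the degree of this nonlinearity determines how fast the record can shrink.

We build Pooled Shadow Estimation (POSE) on this observation. Its statistical tools are classical. U-statistics are due to Hoeffding [7] and were applied to shadows in [2]. Polynomial approximation and moment matching come from functional estimation [8], [9] and from learning populations of coins [10]. Bounding a shadow second moment by a map applied to the squared observable appears, for fermionic shadows, in [11]. The link between optimal post-processing and Fisher information appears in [5], [12].

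This paper makes four contributions:

- We prove Eq. (1) with $13/4$ in place of $4$, for the same snapshots and the same estimator.
- We prove that POSE needs a record that decreases as $N^{-1/k}$ for a loss of degree $k$, and as $1/\log N$ for any smooth loss. The case $N=1$ contains the improved Eq. (1).
- We prove matching lower bounds for all estimators on this record. For the square loss, we extend them to the unlearning error itself.
- We show that the best possible base for Pauli snapshots is strictly larger than $3$. It lies between $3.0007$ and $3.25$, and we do not determine it exactly.

## II. System Model and Problem Formulation

### A. System Model

We adopt the model of [1]. The nodes hold a set $\mathcal D$ of labeled $n$-qubit states $(\psi,y)$ with $y=\pm1$. The QNN outputs

$$f(\psi;\theta)=\langle\psi|O(\theta)|\psi\rangle,\qquad O(\theta)=U^\dagger(\theta)\,O\,U(\theta),$$

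where $\|O\|\le1$ and each of the $P$ parameters is the angle of one Pauli rotation. The operator $O(\theta)$ is $2\pi$-periodic in each angle and acts on the backward light cone $\Lambda$. We write $m=|\Lambda|$.

By the parameter-shift rule, each partial derivative of $O(\theta)$, of any order, is a combination of shifted copies of $O(\theta)$ with total absolute weight one. It therefore acts on $\Lambda$ and has norm at most one.

The objective on a set $\mathcal B\subseteq\mathcal D$ is

$$L(\theta;\mathcal B)=\sum_{(\psi,y)\in\mathcal B}\ell\bigl(f(\psi;\theta),y\bigr)+\frac\mu2\|\theta\|^2,\qquad\mu>0.$$

We suppress the label and write $\ell'$ and $\ell''$ for derivatives in $f$. A loss is *smooth* if, on $[-1,1]$, we have $|\ell|,|\ell'|,|\ell''|\le1$ and $\ell''$ is $1$-Lipschitz. The logistic loss is smooth after rescaling.

A snapshot measures each qubit of $\Lambda$ in an independent, uniformly random Pauli basis. Its outcome is a product $|v\rangle=\bigotimes_q|v_q\rangle$ of Pauli eigenstates. Put

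$$E_v=3^{-m}|v\rangle\langle v|,\qquad \hat\rho_v=\bigotimes_q\bigl(3|v_q\rangle\langle v_q|-I\bigr),\qquad p_A(v)=\mathrm{Tr}[E_vA].$$

A state whose reduction to $\Lambda$ is $\rho$ yields $v$ with probability $p_\rho(v)$, and $\mathbb E[\hat\rho_v]=\rho$ [2]. The record holds $S$ independent snapshots of each state.

### B. Problem Formulation

A request splits $\mathcal D$ into a forget set $\mathcal D^{\rm f}$ and a retain set $\mathcal D^{\rm r}$. Let $\theta^\star$ and $\theta^{\rm r}$ minimize $L$ on $\mathcal D$ and on $\mathcal D^{\rm r}$. At $\theta^\star$, let $\mathbf g^{\rm f}$ be the sum of $\nabla\ell$ over $\mathcal D^{\rm f}$, and let $\mathbf H^{\rm r}$ be the Hessian of $L(\cdot;\mathcal D^{\rm r})$. SHADE returns $\theta^{\rm u}=\theta^\star+(\hat{\mathbf H}^{\rm r})^{-1}\hat{\mathbf g}^{\rm f}$.

Proposition 2 of [1] bounds its error. Assume that $L(\cdot;\mathcal D^{\rm r})$ is $\kappa$-strongly convex with an $M$-Lipschitz Hessian on a ball containing both minimizers. If the two estimates have Euclidean error at most $\varepsilon^{\mathbf g}$ and spectral error at most $\varepsilon^{\mathbf H}<\kappa$, then

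$$\|\theta^{\rm u}-\theta^{\rm r}\|\le\frac{M\|\mathbf g^{\rm f}\|^2}{2\kappa^3}+\frac{\varepsilon^{\mathbf g}}{\kappa-\varepsilon^{\mathbf H}}+\frac{\varepsilon^{\mathbf H}\|\mathbf g^{\rm f}\|}{\kappa(\kappa-\varepsilon^{\mathbf H})}.\tag{2}$$

The record thus matters only through sums. Let $\Sigma_{\mathcal B}(\theta)$ list the sums over $\mathcal B$ of $\ell$ and of its first and second partial derivatives in $\theta$. It has at most $(P+1)^2$ entries.

Fix $\varepsilon,\delta\in(0,1)$ and an integer $N\ge1$. Let $\theta$ and a family $\mathcal F$ of subsets of $\mathcal D$ be chosen independently of the snapshots. We seek the least $S$ such that, whatever the states are,

$$\Pr\Bigl[\|\hat\Sigma_{\mathcal B}-\Sigma_{\mathcal B}(\theta)\|_\infty\le\varepsilon\max\{|\mathcal B|,N\}\ \text{ for all }\mathcal B\in\mathcal F\Bigr]\ge1-\delta.\tag{3}$$

Theorem 1 of [1] is the case $\ell=f$ and $N=1$, with $\mathcal F$ the family of singletons. For unlearning, $N$ is the size of the largest forget set to be served. Neither $\theta$ nor the members of $\mathcal F$ have to be known at recording time. We write

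$$\lambda=\log\frac{2|\mathcal F|(P+1)^2}{\delta},\qquad \tau=\frac{N\varepsilon^2}{\lambda}.$$

## III. POSE: Pooled Shadow Estimation

POSE keeps the recording and the Newton step of SHADE and replaces the estimation between them. It has three modules.

### A. Scoring a Snapshot

A *score* for a Hermitian operator $A$ on $\Lambda$ is a real function $g$ with $\sum_vg(v)E_v=A$. Then $g(v)$ is an unbiased estimate of $\mathrm{Tr}[A\rho]$ for every $\rho$. The *standard score* is $g(v)=\mathrm{Tr}[A\hat\rho_v]$.

A *minimax score* minimizes the worst-case second moment. It solves a finite convex program of the kind studied in [6]. We define

$$V_m=\max_{\|A\|\le1}\ \min_{g\text{ a score for }A}\ \max_\rho\ \sum_vp_\rho(v)\,g(v)^2 .\tag{4}$$

POSE works with either kind of score.

Fix indices $j,j'$ and let $z=(f,\partial_jf,\partial_{j'}f,\partial_j\partial_{j'}f)\in[-1,1]^4$. Scoring snapshot $s$ for the four corresponding operators gives a vector $G_s\in\mathbb R^4$ with mean $z$.

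### B. Removing the Bias of the Loss

The contribution of one state to an entry of $\Sigma_{\mathcal B}$ is $F(z)$, where $F$ is one of

$$\ell(z_1),\qquad \ell'(z_1)z_2,\qquad \ell''(z_1)z_2z_3+\ell'(z_1)z_4.\tag{5}$$

If $\ell$ is a polynomial of degree $k$, then $F$ has degree at most $k$. Otherwise, the node first replaces $\ell,\ell',\ell''$ by polynomial approximations.

The snapshots of a state are divided into $R$ groups of size $T\ge\deg F$, so that $S=RT$. On each group, the node forms $\hat F$ by replacing every monomial $z_{a_1}\cdots z_{a_i}$ of $F$ with the average of $G_{s_1,a_1}\cdots G_{s_i,a_i}$ over tuples of distinct snapshots. The square loss needs only sample means and the expressions

$$\frac{(\sum_sG_{s,a})(\sum_sG_{s,b})-\sum_sG_{s,a}G_{s,b}}{T(T-1)},$$

which take one pass over the scores.

### C. Federated Pooling

For a polynomial loss, a node clips each $\hat F$ to an interval $[-B,B]$, averages over the groups, and sums over its states in $\mathcal B$. The server adds these uploads, so the uplink for the gradient and Hessian is the same as in SHADE.

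For a smooth loss, a node uploads one unclipped sum per group. The server adds the uploads group by group and takes the median of the $R$ totals. The proof of Theorem 1 fixes $R$, $T$, $B$, and the approximations.

## IV. Theoretical Analysis

**Proposition 1:** *For every Hermitian $A$ on $m$ qubits and every state $\rho$, the standard score satisfies*

$$\mathbb E\bigl[\mathrm{Tr}[A\hat\rho_v]^2\bigr]\le(13/4)^m\|A\|^2.$$

*In particular, $V_m\le(13/4)^m$.*

**Proof:** Let $\sigma_0=I$, and let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices. On one qubit, let $Q$ be the $4\times4$ block matrix with blocks

$$Q_{ab}=\sum_v\mathrm{Tr}[\sigma_a\hat\rho_v]\,\mathrm{Tr}[\sigma_b\hat\rho_v]\,E_v .$$

It is positive semidefinite, being a sum of tensor products of such matrices. Its blocks are $Q_{00}=I$, $Q_{0a}=Q_{a0}=\sigma_a$, and $Q_{ab}=3\delta_{ab}I$ for $a,b\ge1$.

Consider the completely positive map $\mathcal N(C)=\frac32\mathrm{Tr}[C]\,I+\frac14C$. Let $Q'$ have blocks

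$$Q'_{ab}=\mathcal N(\sigma_a\sigma_b)=3\delta_{ab}I+\tfrac14\sigma_a\sigma_b,\qquad 0\le a,b\le3.$$

With $w_0=-3I$ and $w_a=\sigma_a$ for $a\ge1$, comparing blocks gives $Q'_{ab}-Q_{ab}=\frac14w_a^\dagger w_b$. Hence $0\preceq Q\preceq Q'$, and so $Q^{\otimes m}\preceq Q'^{\otimes m}$.

Contracting the block indices on both sides with the real vector of Pauli coefficients of $A$ gives

$$\sum_v\mathrm{Tr}[A\hat\rho_v]^2E_v\preceq\mathcal N^{\otimes m}(A^2)\preceq\|A\|^2\,\mathcal N^{\otimes m}(I)=(13/4)^m\|A\|^2I .$$

Taking the trace against $\rho$ proves the claim. ∎

The median-of-means argument in [1] uses only a variance bound. By **Proposition 1**, Eq. (1) therefore holds with base $13/4$ for SHADE as it stands.

**Proposition 2:** *Let $G_1,\dots,G_T$ be independent with mean $z$ and coordinate variances at most $V$. Let $F$ be a polynomial with $\deg F\le T$, and put $D_i=\sum_{a\in\{1,\dots,4\}^i}|\partial_{a_1}\cdots\partial_{a_i}F(z)|$. Then $\mathbb E\hat F=F(z)$ and*

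$$\mathrm{Var}\,\hat F\le\sum_{i=1}^{\deg F}\frac{D_i^2}{i!}\Bigl(\frac{eV}{T}\Bigr)^i.\tag{6}$$

**Proof:** Substitute $G_s=z+\zeta_s$ in each monomial and expand. A subtuple of a uniformly random tuple of distinct indices is again uniform. Thus $\hat F$ is obtained from the Taylor expansion of $F$ at $z$ by the same replacement rule, applied to the $\zeta_s$. With $(T)_i=T!/(T-i)!$,

$$\hat F=F(z)+\sum_{i\ge1}\frac1{(T)_i}\sum_{s_1<\dots<s_i}\nabla^iF(z)[\zeta_{s_1},\dots,\zeta_{s_i}].$$

The $\zeta_s$ are independent and centered. The terms of the double sum are therefore centered and pairwise uncorrelated. By the triangle inequality in $L^2$, each multilinear form has second moment at most $D_i^2V^i$.

Order $i$ has $(T)_i/i!$ terms, so it contributes at most $D_i^2V^i/(i!\,(T)_i)$ to the variance. Finally, $(T)_i\ge(T!)^{i/T}\ge(T/e)^i$. ∎

**Theorem 1:** *Let $V\ge1$ bound the variances of the scores. One may take $V=(13/4)^m$ for standard scores and $V=V_m$ for minimax scores.*

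*(a) If $\ell$ is a polynomial in $f$ of degree at most $k\ge1$, then POSE meets Eq. (3) with*

$$S\le\alpha_\ell\Bigl(1+V\max\{\tau^{-1},\tau^{-1/k}\}\Bigr),\tag{7}$$

*where $\alpha_\ell$ depends only on the loss and on $k$.*

*(b) If $\ell$ is smooth, then POSE meets Eq. (3) with*

$$S\le\alpha\lambda\Bigl(\frac1\varepsilon+\frac{V}{\varepsilon^2\log(1+N)}\Bigr),\tag{8}$$

*where $\alpha$ is an absolute constant.*

**Proof:** By a union bound, it suffices to treat one entry of one set $\mathcal B$ with failure probability $2e^{-\lambda}$. If $|\mathcal B|<N$, we pad the sum with terms that are identically zero. We may then assume $|\mathcal B|\ge N$ and bound the error of the average by $\varepsilon$.

*(a)* On $[-1,1]^4$, $F$ and its derivatives are bounded in terms of the loss. Eq. (6) gives a constant $c_\ell\ge1$ such that

$$\mathbb E\hat F^2\le w:=c_\ell\max\{1,V/T\}^k.$$

Take $B=2w/\varepsilon$. Clipping changes each mean by at most $w/B=\varepsilon/2$. The $R|\mathcal B|$ clipped variables are independent, have variance at most $w$, and differ from their means by at most $2B$. By Bernstein's inequality, their average deviates from its mean by more than $\varepsilon/2$ with probability at most

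$$2\exp\Bigl(-\frac{3RN\varepsilon^2}{40w}\Bigr).$$

It is therefore enough that $R\tau\ge14w$. Put $\beta=14c_\ell$.

- If $\tau\ge\beta$, take $R=1$ and $T=\max\{k,\lceil V(\beta/\tau)^{1/k}\rceil\}$.
- If $\tau<\beta$, take $R=\lceil\beta/\tau\rceil$ and $T=\max\{k,\lceil V\rceil\}$.

In both cases $R\tau\ge14w$, and $S=RT$ obeys Eq. (7).

*(b)* Each $\varphi\in\{\ell,\ell',\ell''\}$ is bounded by one and $1$-Lipschitz. Extend it by constants outside $[-1,1]$. Convolve the even, $4$-Lipschitz function $\omega\mapsto\varphi(4\cos\omega)$ with a Jackson kernel of degree at most $k$. This kernel is an even, nonnegative trigonometric polynomial with integral one and first absolute moment $O(1/k)$ [13].

The result has the form $q(4\cos\omega)$ for a polynomial $q$ of degree at most $k$. On $[-4,4]$ we have $|q|\le1$ and $|q-\varphi|=O(1/k)$. Convolution preserves the Lipschitz constant, so $|q'(4\cos\omega)\sin\omega|\le1$. Hence $|q'|\le2$ on $[-3,3]$.

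Bernstein's growth inequality for polynomials [13] now gives $|q'(3\cos\omega)|\le2e^{k|\mathrm{Im}\,\omega|}$ for complex $\omega$. The map $u\mapsto\arccos(u/3)$ is $1$-Lipschitz on the disc $|u|\le2$. Thus $|q'|\le2e^{kr}$ within distance $r\le1$ of $[-1,1]$. For $1\le i\le k$, Cauchy's estimate with $r=i/k$ bounds the $i$-th derivative of $q'$ by $2\,i!\,(ek/i)^i$. It follows that

$$|q^{(i)}|\le2(ek)^{i-1}\quad\text{on }[-1,1]\text{ for all }i\ge1.$$

Insert these polynomials in Eq. (5). The bias is $O(1/k)$, the degree is at most $k+2$, and $D_i\le4^{i+1}(ek)^{i-1}$. Choose

$$T=\max\Bigl\{k+2,\Bigl\lceil\frac{16e^3k^2V}{\log(1+N)}\Bigr\rceil\Bigr\}.$$

Then Eq. (6) yields

$$\mathrm{Var}\,\hat F\le\frac3{k^2}\Bigl(e^{16e^3k^2V/T}-1\Bigr)\le\frac{3N}{k^2}.$$

For one group, the average over $\mathcal B$ has variance at most $3/k^2$. Take $k=\lceil C/\varepsilon\rceil$ with a large absolute constant $C$. By Chebyshev's inequality, that average is $\varepsilon$-accurate with probability at least $3/4$. By Hoeffding's inequality, the median of $R=\lceil8\lambda\rceil$ groups fails with probability at most $e^{-\lambda}$. This gives Eq. (8). ∎

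For the square loss used in [1], **Theorem 1** reads

$$S=O\Bigl(1+\Bigl(\frac{13}4\Bigr)^m\Bigl[\frac1\varepsilon\sqrt{\frac\lambda N}+\frac{\lambda}{N\varepsilon^2}\Bigr]\Bigr).\tag{9}$$

Its proof shows that two snapshots per state suffice once $N\ge\beta V^2\lambda/\varepsilon^2$. The proof uses the measurement only through $V$, so the gain in $N$ also applies to other records of independent snapshots. For example, Clifford snapshots on $\Lambda$ allow $V=3\cdot2^m$ [2].

**Corollary 1:** *Let the loss and $S$ be as in Theorem 1.*

*(a) Let $\mathcal F=\{\mathcal D^{\rm f},\mathcal D^{\rm r}\}$ with $|\mathcal D^{\rm f}|\le N\le|\mathcal D^{\rm r}|$. Assume the hypotheses on $L$ stated before Eq. (2), together with $\mu\le\kappa$ and $P|\mathcal D^{\rm r}|\varepsilon<\kappa$. With probability at least $1-\delta$, Eq. (2) holds with $\varepsilon^{\mathbf g}=\sqrt PN\varepsilon$ and $\varepsilon^{\mathbf H}=P|\mathcal D^{\rm r}|\varepsilon$.*

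*(b) If $\lambda$ is replaced by $\lambda+P\log(2P/\varepsilon)$ and the constants are enlarged, then Eq. (3) can be met for all $\theta$ simultaneously.*

**Proof:** For (a), apply Eq. (3) at $\theta^\star$, which does not depend on the snapshots. It bounds the Euclidean error of the gradient and the Frobenius error of the Hessian as stated. SHADE then projects its Hessian estimate onto the symmetric matrices that are at least $\mu\mathbf I$. As observed in [1], this convex set contains $\mathbf H^{\rm r}$, so the Frobenius error cannot grow.

For (b), all derivatives of $f$ are bounded by one. Each function in Eq. (5) is thus Lipschitz in $\theta$ for the $\ell_1$ norm, with a constant depending only on the loss. By periodicity, a grid of $(O_\ell(P/\varepsilon))^P$ points approximates it to within $\varepsilon/2$. Apply Theorem 1 with accuracy $\varepsilon/2$ at every grid point, take a union bound, and answer each $\theta$ from its nearest grid point. ∎

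By **Corollary 1**(b), the estimates for sets in $\mathcal F$ remain valid at models computed from the snapshots. Later requests can reuse the record, whereas [1] reserves fresh snapshots for each one.

We turn to lower bounds. For a state $\sigma$ with $p_\sigma>0$ and a Hermitian $\Delta$, define

$$\mathcal I_\sigma(\Delta)=\sum_v\frac{p_\Delta(v)^2}{p_\sigma(v)}.$$

**Proposition 3:** *We have $V_m\ge\frac13(2080/231)^{\lfloor m/2\rfloor}$. In particular, $V_m=\Omega(3.0007^m)$.*

**Proof:** If $g$ is a minimax score for $\mathrm{sgn}\,\Delta$, then $\|\Delta\|_1=\sum_vg(v)p_\Delta(v)$. The Cauchy–Schwarz inequality gives

$$\|\Delta\|_1^2\le V_m\,\mathcal I_\sigma(\Delta).\tag{10}$$

On two qubits, put $H=\frac13(X+Y+Z)^{\otimes2}$, so that $H^2=I$. Define

$$\sigma_\circ=\frac{I+H/3}4,\qquad K_0=\frac{25H+I}{26},\qquad K_1=\frac5{26}(XX+YY+ZZ-H).$$

Rotating both qubits in the same way maps $H$ to $ZZ$ and $K_1$ to $\frac5{26}(XX+YY)$. On the eigenspace $H=1$, we thus have $K_0=1$ and $K_1=0$. On the eigenspace $H=-1$, we have $K_0=-12/13$, and $K_1$ has eigenvalues $\pm5/13$. Hence $K_0$ and $K_1$ commute, and $K_0^2+K_1^2=I$.

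Let an outcome $v$ have bases $a,b$, and let $s=\pm1$ be the product of its two signs. Then

$$36p_{\sigma_\circ}(v)=1+\frac s9,\qquad 36p_{K_0/4}(v)=\frac{25s+3}{78},\qquad 36p_{K_1/4}(v)=\frac{5s}{26}\Bigl(\delta_{ab}-\frac13\Bigr).$$

Summing over the $36$ outcomes gives

$$\mathcal I_{\sigma_\circ}(K_0/4)+\mathcal I_{\sigma_\circ}(K_1/4)=\frac{1389}{13520}+\frac{45}{5408}=\frac{231}{2080}<\frac19 .$$

For $m=2r$, take $\sigma=\sigma_\circ^{\otimes r}$ and

$$\Delta=4^{-r}\sum_{u\in\{0,1\}^r}\epsilon_u\,K_{u_1}\otimes\dots\otimes K_{u_r},$$

with independent uniform signs $\epsilon_u$. Cross terms vanish in expectation, so $\mathbb E\,\mathcal I_\sigma(\Delta)=(231/2080)^r$.

In a common eigenbasis, each eigenvalue of $4^r\Delta$ is a random signed sum with second moment one and fourth moment at most three. By Hölder's inequality, its mean absolute value is at least $1/\sqrt3$. Hence $\mathbb E\|\Delta\|_1^2\ge1/3$, and averaging Eq. (10) proves the claim. For odd $m$, tensor both $\sigma$ and $\Delta$ with $I/2$. ∎

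**Proposition 4:** *For every $m\ge2$, there are a QNN with $P=1$, a single-qubit observable $O$, and $|\Lambda|=m$, and pure states $\psi_x$ for $|x|\le\frac12$, such that*

$$f(\psi_x;\theta)=x\cos\theta+\tfrac12\sin\theta .$$

*A snapshot of $\psi_x$ has law $p_0(v)(1+x\xi(v))$, where $|\xi|\le2$, $\mathbb E_{p_0}\xi=0$, and $\eta:=\mathbb E_{p_0}\xi^2\le22/V_m$.*

**Proof:** We first show that $V_m\le16V_{m-1}$. If $\|A\|\le1$, write $A=\sum_aA_a\otimes\sigma_a$ with $\|A_a\|\le1$, and let $g_a$ be a minimax score for $A_a$. When the last qubit is measured in basis $a$ with sign $s$, use the score $g_0+3sg_a$. This is a score for $A$. Since $a$ is independent of the other outcomes, its $L^2$ norm is at most $4\sqrt{V_{m-1}}$.

On $m-1$ qubits, let $A$ attain the maximum in Eq. (4). The second moment is convex in $g$ and linear in $\rho$, and the set of states is compact. By the minimax theorem, some state gives every score for $A$ a second moment of at least $V_{m-1}$. Let $\sigma$ be the equal mixture of this state and the maximally mixed state.

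Let $g$ be the score for $A$ with the least second moment $W$ under $\sigma$, so that $W\ge V_{m-1}/2$. The Lagrange condition gives $g\,p_\sigma=p_\Gamma$ for a Hermitian $\Gamma$. Therefore

$$\mathcal I_\sigma(\Gamma)=W=\mathrm{Tr}[A\Gamma]\le\|\Gamma\|_1.$$

The operator $\Delta=\Gamma/\|\Gamma\|_1$ has trace norm one and satisfies $\mathcal I_\sigma(\Delta)\le1/W\le32/V_m$.

For $|x|\le\frac12$, the operator

$$\rho_x=\tfrac12\,\sigma\otimes|-\rangle\langle-|+\tfrac14\,|\Delta|\otimes I+\tfrac x2\,\Delta\otimes Z$$

is a state on $m$ qubits. Let $\psi_x$ purify it with $m$ qubits that the circuit leaves idle.

The circuit flips the last qubit controlled on the negative eigenspace of $\Delta$. It then applies $e^{-i\theta Y/2}$ to that qubit and measures $Z$. With $\mathrm{sgn}\,0=1$,

$$O(\theta)=\cos\theta\;\mathrm{sgn}\Delta\otimes Z-\sin\theta\;I\otimes X,$$

which gives the stated output.

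The snapshot law is affine in $x$ and is a probability distribution for $|x|\le\frac12$. This gives $|\xi|\le2$ and $\mathbb E_{p_0}\xi=0$. The coefficient of $x$ vanishes unless the last qubit is measured in the $Z$ basis. There it equals $\pm p_\Delta/6$, while $p_0\ge p_\sigma/12$. Hence $\eta\le\frac23\mathcal I_\sigma(\Delta)\le22/V_m$. ∎

**Theorem 2:** *Take the QNN of Proposition 4, one set $\mathcal B$ of $N$ states with label $+1$, and $\delta\le1/64$. Consider any estimator, possibly randomized, that sees the circuit, the loss, $\theta$, and the record. Suppose that it meets Eq. (3) for all states and each fixed $\theta$.*

*(a) If $\ell$ is a polynomial of degree $k\ge1$, there is $c_\ell>0$ such that, for $\varepsilon\le c_\ell$ and $t=N\varepsilon^2/\log(1/\delta)$,*

$$S\ge c_\ell\,V_m\max\{t^{-1},t^{-1/k}\}.\tag{11}$$

*(b) There is an absolute $c>0$ such that, if $\varepsilon\log(1+N)\le c$, some smooth loss requires*

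$$S\ge\frac{c\,V_m}{\varepsilon^2\log(1+N)}.\tag{12}$$

**Proof:** Let the states be $\psi_{x_1},\dots,\psi_{x_N}$, and let $\phi(x)$ be the contribution of $\psi_x$ to a chosen entry of $\Sigma_{\mathcal B}$. We draw the $x_i$ independently from one of two priors.

Suppose that the two prior means of $\phi$ differ by at least $6\varepsilon$. Suppose also that, under each prior, $\frac1N\sum_i\phi(x_i)$ is within $\varepsilon$ of its mean with probability at least $1-\delta$. The estimator then identifies the prior with error probability at most $2\delta$.

By the Bretagnolle–Huber inequality [14], the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Here $\mathrm{KL}$ is the relative entropy between the two laws of the record. Hence

$$\mathrm{KL}\ge\log\frac1{8\delta}\ge\frac12\log\frac1\delta>2.\tag{13}$$

*Moment-matching priors.* Let $\nu$ be a probability measure on $[-a,a]$ with $a\le\frac12$. Let $h$ satisfy $|h|\le1$ and be $\nu$-orthogonal to all polynomials of degree below $k$. For $0<\gamma\le1$, the two priors put mass $\frac12$ at $x=0$ and spread the rest as $\frac12(1\pm\gamma h)\nu$. Their means of $\phi$ differ by $\gamma|b|$, where $b=\int\phi h\,d\nu$.

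Relative to $p_0^{\otimes S}$, the snapshots of one state have density at least $\frac12$ under either prior. The two densities differ by

$$\gamma\sum_{J\subseteq\{1,\dots,S\}}\Bigl(\int x^{|J|}h\,d\nu\Bigr)\prod_{s\in J}\xi(v_s).$$

The products are orthogonal under $p_0^{\otimes S}$, and the terms with $|J|<k$ vanish. We bound relative entropy by the $\chi^2$ divergence and add over the $N$ states:

$$\mathrm{KL}\le2N\gamma^2\sum_{i\ge k}\frac{(S\eta a^2)^i}{i!}.\tag{14}$$

*(a)* Use the gradient at $\theta=\pi/3$. Then

$$\phi(x)=\ell'\Bigl(\frac x2+\frac{\sqrt3}4\Bigr)\Bigl(\frac14-\frac{\sqrt3}2x\Bigr)$$

has degree exactly $k$.

First take point priors. Choose $|x_\circ|<\frac14$ with $\phi'(x_\circ)\ne0$. For small $\varepsilon$, there is $x'=x_\circ+O_\ell(\varepsilon)$ with $|\phi(x')-\phi(x_\circ)|\ge6\varepsilon$. Since $1+x_\circ\xi\ge\frac12$, we have $\mathrm{KL}\le2NS\eta(x'-x_\circ)^2$. Eq. (13) then gives $S=\Omega_\ell(V_m/t)$. This proves Eq. (11) for $t\le t_\ell$, where $t_\ell\ge1$ is any constant depending on the loss.

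Choose $t_\ell$ large enough that, for $t>t_\ell$, Hoeffding's inequality supplies the concentration required for Eq. (13). Let $\nu$ be uniform on $[-\frac12,\frac12]$, and let $h(x)$ be the Legendre polynomial of degree $k$ evaluated at $2x$. Then $b\ne0$, and $\gamma=6\varepsilon/|b|$ is at most one for small $\varepsilon$.

If $S\eta>1$, Eq. (11) already holds. Otherwise, Eq. (14) gives $\mathrm{KL}\le N\gamma^2(S\eta)^k$. By Eq. (13), $(S\eta)^k=\Omega_\ell(1/t)$, which is Eq. (11).

*(b)* It suffices to treat $\delta=1/64$. For $N$ below any absolute constant, part (a) with $\ell=f$ proves the claim. For larger $N$, put

$$k=\lceil\log_2(4N)\rceil,\qquad a=384k\varepsilon,\qquad\gamma=1.$$

Then $a\le\frac18$ if $c$ is small. Let $\nu$ be the law of $a\cos\omega$ for $\omega$ uniform on $[0,\pi]$. Let $h$ be the rescaled Chebyshev polynomial, so that $h(a\cos\omega)=\cos k\omega$. Define the loss by $\ell(0)=\ell'(0)=0$ and

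$$\ell''(x)=\frac a{3k}\Bigl(1-\frac{x^2}{a^2}\Bigr)h(x)\quad\text{for }|x|\le a,$$

with $\ell''=0$ elsewhere. We have $|\ell''|\le a/(3k)$, and the Lipschitz constant of $\ell''$ is at most $(k+2)/(3k)\le1$. The loss is therefore smooth.

Use the Hessian at $\theta=0$, for which $\phi(x)=\frac14\ell''(x)-x\ell'(x)$. The mean of $\sin^2\omega\cos^2k\omega$ is $\frac14$, and $|x\ell'(x)|\le a^3/(3k)$ on $[-a,a]$. Thus

$$b\ge\frac a{3k}\Bigl(\frac1{16}-a^2\Bigr)\ge\frac a{64k}=6\varepsilon .$$

Also $|\phi|\le128\varepsilon$ on $[-a,a]$, so the required concentration holds once $N$ exceeds an absolute constant.

If $S\eta a^2\le k/(2e)$, the $i$-th term of the sum in Eq. (14) is at most $2^{-i}$. Then $\mathrm{KL}\le4N2^{-k}\le1$, which contradicts Eq. (13). Hence $S>k/(2e\eta a^2)$, which is Eq. (12). ∎

By **Theorem 2**, POSE with minimax scores is optimal for this record when $P$ and $|\mathcal F|$ are bounded. For polynomial losses, the bounds match up to constants jointly in $m$, $N$, $\varepsilon$, and $\delta$. For smooth losses, they match at constant $\delta$ in the stated range. Taking $\ell=f$ and $N=1$ and using **Proposition 3** shows that no post-processing of Pauli snapshots achieves Eq. (1) with base $3$.

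**Corollary 2:** *Let $\ell=(f-y)^2/2$, and fix $\mu>0$ and $m,N,\varepsilon,\delta$ as in Theorem 2(a). Let $|\mathcal D^{\rm f}|=N$, and let $|\mathcal D^{\rm r}|=N_{\rm r}$ be sufficiently large. Suppose that a rule computes $\theta^{\rm u}$ from $\theta^\star$, the labels, and the record of all states. If, for every dataset, it achieves $|\theta^{\rm u}-\theta^{\rm r}|\le N\varepsilon/N_{\rm r}$ with probability at least $1-\delta/2$, then Eq. (11) holds with $k=2$.*

**Proof:** Suppose that $S$ violates Eq. (11). Then $S$ is bounded as $N_{\rm r}\to\infty$. Take any forget states $\psi_{x_i}$, let all retained states equal $\psi_x$, and set all labels to $+1$. The estimates below are uniform in the $x_i$.

At $x_*=1/(2\sqrt3)$, one retained state has loss

$$\tfrac12\bigl(1-\cos(\theta-\pi/3)/\sqrt3\bigr)^2.$$

On $[-\pi,\pi]$, this has a unique minimum at $\pi/3$, with curvature $h_*=(\sqrt3-1)/3$. The mixed derivative of the loss in $\theta$ and $x$ is nonzero there. We can therefore choose $x=x_*+O(1/N_{\rm r})$ so that $\pi/3$ is a stationary point of $L(\cdot;\mathcal D)$.

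The losses are periodic, so the regularizer confines global minimizers to $[-\pi,\pi]$. On this interval, both objectives divided by $N_{\rm r}$ are within $O(1/N_{\rm r})$ of the displayed function in $C^3$. For large $N_{\rm r}$, it follows that

$$\theta^\star=\frac\pi3,\qquad\theta^{\rm r}=\frac\pi3+\frac{\mathbf g^{\rm f}}{h_*N_{\rm r}}+O(N_{\rm r}^{-2}).$$

Since $h_*<1$, the quantity $h_*N_{\rm r}(\theta^{\rm u}-\pi/3)$ is within $N\varepsilon$ of $\mathbf g^{\rm f}$ whenever the rule succeeds.

The relative entropy between the retained records at $x$ and at $x_*$ is $O(S/N_{\rm r})$. By Pinsker's inequality, we may simulate them from $\psi_{x_*}$ and lose at most $\delta/2$ in success probability. This estimates $\mathbf g^{\rm f}$ at $\pi/3$ from the forget record alone, with error $N\varepsilon$ and failure probability $\delta$. The proof of Theorem 2(a) rules that out. ∎

## V. Performance Evaluation

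Our comparison is analytical. We report no simulations, and the constants above are not optimized. Table I lists the bounds at equal accuracy.

**Table I.** Snapshots per state for bounded $P$ and $|\mathcal F|$ and constant $\delta$, up to constant factors. The last row assumes $\varepsilon\log(1+N)\le c$.

| Task | Analysis of [1] | POSE, matched by Theorem 2 |
|---|---|---|
| One state, $\ell=f$ | $4^m/\varepsilon^2$ | $V_m/\varepsilon^2$ |
| Square loss, $N\le\varepsilon^{-2}$ | $4^m\log(2\lvert\mathcal D\rvert)/\varepsilon^2$ | $V_m/(N\varepsilon^2)$ |
| Square loss, $N\ge\varepsilon^{-2}$ | $4^m\log(2\lvert\mathcal D\rvert)/\varepsilon^2$ | $1+V_m/(\varepsilon\sqrt N)$ |
| Degree $k$, $N\ge\varepsilon^{-2}$ | $4^m\log(2\lvert\mathcal D\rvert)/\varepsilon^2$ | $1+V_m/(N\varepsilon^2)^{1/k}$ |
| Worst smooth loss | $4^m\log(2\lvert\mathcal D\rvert)/\varepsilon^2$ | $V_m/(\varepsilon^2\log(1+N))$ |

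With standard scores, the upper bounds hold with $(13/4)^m$ in place of $V_m$. For the six-qubit light cone used in [1], the variance bound falls from $4096$ to below $1179$. A further brickwork layer multiplies it by at most $10.57$ rather than $16$.

For the square loss, pooling saves a further factor of order $\min\{N,\sqrt N/\varepsilon\}$, until the record reaches two snapshots per state. Corollary 2 shows that, for large retain sets, replacing the Newton step by another rule on the same record cannot improve this rate.

## VI. Conclusion

We sharpened the record size for shadow-based federated unlearning. With the Pauli snapshots unchanged, the base of the exponential drops from $4$ to $13/4$. Unbiased pooling then makes the record shrink with the request size, at a rate that is optimal for polynomial losses and for the class of smooth losses. The exact growth rate of $V_m$, which lies between $3.0007$ and $3.25$, remains open.
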